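# A SHORT PROOF OF STRONG $T_2$-DUALITY IN VECTOR PARTIALLY QUASICONCAVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

The partially strong $T_2$-duality principle of Tran Quoc Chien, for lower semicontinuous partially quasiconcave objectives on a convex set in $R^n$, is derived by minimizing one finite sum of exponentials. No separation theorem is assumed and no relative interior is used. As printed, the principle is false for certain programs that have one objective or are defined on all of $R^n$. These programs are determined exactly, and the principle is proved for all the others. If one nontriviality condition is removed from the dual, it holds without exception.

## 0. INTRODUCTION

The central result of [1] is Theorem 6.3. It says that the primal and dual optimal values of a vector program agree above the level at which the objectives become quasiconcave. The proof in [1], the only one known to us, separates a product of level sets from the diagonal in $R^{nq}$. It passes to the affine hull of the domain, uses an interior point to check dual feasibility, and concludes with a cycle of three inclusions.

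The proof below needs only compactness and the vanishing of a derivative at a minimum. We regard the dual variables as affine functions *on the domain* with sum zero. The positivity required of a dual solution then just means that it is a nonzero element of this space, so interior points and affine hulls are not needed. The three sets of optimal values are identified at once as the boundary of one open set. The argument also admits empty level sets. These are overlooked in [1] and cause the exceptions described in Section 3.

The ingredients have known sources. The use of strict level sets and the weak duality principle come from [1]. Separation of finite families goes back to Dubovitskii and Milyutin [3]; see also Vlach [4] and, for a later use in vector duality, [2]. Minimizing a sum of exponentials is a known way of proving Gordan's theorem, see [5, Section 2.2]. Recognizing a common point from equal weighted sums is the last step of Sarkaria's argument [6] in the form given by Bárány and Onn [7]; see [8, Theorem 1.4]. Our contribution is to combine these ideas into a direct proof of the duality principle and to find its exact range of validity. No result of these works is assumed.

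## 1. SEPARATION BY A SUM OF EXPONENTIALS

Throughout, $D$ is a nonempty convex subset of $R^n$, $n\geq 1$.

**Theorem 1.1.** (Separation on $D$.)
Let $q\geq 2$, and let $A_1,\dots,A_q$ be convex subsets of $D$, possibly empty, with no common point. Then there are affine functions $h_1,\dots,h_q$ on $R^n$ with sum zero such that $h_k\leq 0$ on $A_k$ for every $k$, and some $h_j$ is positive at some point of $D$.

*Proof.* Consider the $q$-tuples of affine functions on $R^n$ with sum zero. Their restrictions to $D$ form a nonzero finite-dimensional space $H$, on which we fix a norm. Since the components sum to zero, every nonzero $h\in H$ has a component that is positive somewhere on $D$.

Suppose the assertion is false. Then every $h$ in the unit sphere of $H$ satisfies $h_k(x)>0$ for some $k$ and some $x\in A_k$. These are open conditions on $h$, so finitely many of them cover the sphere. By compactness and homogeneity there are thus finite sets $X_k\subset A_k$ and a number $c>0$ with
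$$\max\{h_k(x)\mid 1\leq k\leq q,\ x\in X_k\}\geq c\|h\|\qquad\forall h\in H .$$
Consequently the function
$$G(h)=\sum_{k=1}^q\ \sum_{x\in X_k}e^{h_k(x)}\ \geq\ e^{c\|h\|}$$
attains its minimum on $H$, say at $h$.

Let $g$ be affine and $k\neq1$. Adding $tg$ to $h_k$ and subtracting it from $h_1$ keeps us in $H$. Differentiation at $t=0$ shows that the number
$$\sum_{x\in X_k}e^{h_k(x)}g(x)$$
is the same for all $k=1,\dots,q$. For $g=1$ it must therefore equal $G(h)/q>0$. Taking for $g$ the coordinate functions, we find that the point
$$\frac{q}{G(h)}\sum_{x\in X_k}e^{h_k(x)}\,x$$
does not depend on $k$. It is a convex combination of points of $A_k$, so it lies in every $A_k$. This is a contradiction. □

## 2. THE $T_2$-DUALITY PRINCIPLES

Inequalities between vectors, strict or not, are meant in every coordinate. For $B\subset R^q$ we write
$$\operatorname{Sup}^w B=\{y\in\overline B\mid \text{no } z\in B \text{ satisfies } z>y\},$$
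$$\operatorname{Inf}^w B=\{y\in\overline B\mid \text{no } z\in B \text{ satisfies } z<y\},\qquad \operatorname{Min}^w B=B\cap\operatorname{Inf}^w B .$$

Fix $r_1,\dots,r_q\in R\cup\{-\infty\}$ and put $R_r=\{y\in R^q\mid y>r\}$. From now on $F=(f_1,\dots,f_q):D\to R^q$ satisfies the hypotheses of [1, Theorem 6.3]. That is, each $f_k$ is lower semicontinuous on $D$ and *$r_k$-quasiconcave*, meaning that $\{x\in D\mid f_k(x)\geq\alpha\}$ is convex for every real $\alpha\geq r_k$. The further hypothesis $\operatorname{ri}D\neq\emptyset$ of [1] is automatic and will not be used.

We write the dual variables $(l^k,\lambda_k)$ of [1] as affine functions $h_k(x)=\langle l^k,x\rangle-\lambda_k$. The dual feasible set $D^*$ of [1, (6.3), (6.4)] then consists of the tuples $h=(h_1,\dots,h_q)$ such that

(a) $h_1+\dots+h_q$ is a nonnegative constant on $R^n$,

(b) some $h_j$ is positive at some point of $D$,

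(c) some $h_k$ is not constant on $R^n$.

The dual objective $\Phi$ has the components
$$\Phi_k(h)=\sup\{f_k(x)\mid x\in D,\ h_k(x)>0\}\in[-\infty,+\infty],$$
where $\sup\emptyset=-\infty$. The sets of primal and dual values are
$$U=F(D)-R^q_+,\qquad V=\{y\in R^q\mid y\geq\Phi(h)\text{ for some }h\in D^*\},$$
and the sets of optimal values are
$$S=\operatorname{Sup}^wU,\qquad M=\operatorname{Min}^wV,\qquad I=\operatorname{Inf}^wV .$$

For $y\in R^q$ put $A_k(y)=\{x\in D\mid f_k(x)>y_k\}$. This set is open in $D$. For $y\in R_r$ it is also convex, being the nested union of the sets $\{f_k\geq\alpha\}$, $\alpha>y_k$. The definition of $\Phi$ gives
$$\Phi(h)\leq y\iff h_k\leq0\text{ on }A_k(y)\text{ for every }k. \tag{2.1}$$
Finally, consider the open set
$$P=\{y\in R^q\mid y<F(x)\text{ for some }x\in D\}=\Big\{y\in R^q\ \Big|\ \bigcap_k A_k(y)\neq\emptyset\Big\}.$$
We have $\overline P=\overline U$, and $y\in P$ exactly when some $z\in U$ satisfies $z>y$. Hence
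$$S=\overline P\setminus P. \tag{2.2}$$

**Theorem 2.1.** (Weak Duality.)
$V\cap P=\emptyset$, whether or not condition (c) is imposed.

*Proof.* Suppose $y\in P$ and $\Phi(h)\leq y$, where $h$ satisfies (a) and (b). The set $W=\bigcap_kA_k(y)$ is nonempty and open in $D$. By (2.1) and (a), every $h_k$ vanishes on $W$. A segment from a point of $W$ to any point of $D$ has an initial piece in $W$. So every $h_k$, being affine, vanishes on $D$. This contradicts (b). □

The next lemma and the definition after it are needed only because of condition (c).

**Lemma 2.2.** If $y\in R_r$, $A_j(y)=\emptyset$, and $A_k(y)\neq R^n$ for some $k\neq j$, then $y\in V$.

*Proof.* There is a nonconstant affine function $g$ with $g\leq0$ on $A_k(y)$. This is clear if $A_k(y)$ is empty. Otherwise take $p\notin A_k(y)$ and apply Theorem 1.1, with domain $R^n$, to the two sets $A_k(y)$ and $\{p\}$. It gives $g\not\equiv0$ with $g\leq0$ on $A_k(y)$ and $g(p)\geq0$, and such a $g$ cannot be constant.

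Put $h_k=g$, $h_j=\gamma-g$, and let the other components be zero. For a large constant $\gamma$, conditions (a), (b), (c) hold, and $\Phi(h)\leq y$ by (2.1). □

We call the program *exceptional* in the following two cases, where suprema and infima are taken over $D$:

(E1) $q=1$ and $r_1<\sup f_1<+\infty$;

(E2) $q\geq2$, $D=R^n$, and there is an index $j$ such that $\sup f_j<+\infty$ and $\inf f_k>r_k$ for all $k\neq j$.

**Theorem 2.3.** (Partially Strong Duality.)
Let each $f_k$ be lower semicontinuous and $r_k$-quasiconcave on $D$. If the program is not exceptional, then
$$S\cap R_r=M\cap R_r=I\cap R_r. \tag{2.3}$$
If (c) is omitted from the definition of $D^*$, then (2.3) holds for every program, exceptional or not.

*Proof.* Let $q\geq2$. We first show that
$$V\cap R_r=R_r\setminus P. \tag{2.4}$$
One inclusion is Theorem 2.1. For the other, let $y\in R_r\setminus P$. Theorem 1.1, applied to the sets $A_k(y)$, gives a tuple $h$ satisfying (a), (b) and $\Phi(h)\leq y$. If (c) holds or is not required, then $y\in V$. Otherwise some $h_j$ is a positive constant, so $A_j(y)=\emptyset$ and $\sup f_j\leq y_j$. If $A_k(y)=R^n$ for all $k\neq j$, then $D=R^n$ and $\inf f_k\geq y_k>r_k$ for these $k$, which is the excluded case (E2). Hence Lemma 2.2 applies and again $y\in V$.

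Now let $y\in R_r$. Since $P$ and $R_r$ are open, (2.4) gives
$$y\in\overline V\iff y\in V\iff y\notin P .$$
If $y\in\overline P$, every $z<y$ lies in $P$, and so outside $V$. If $y\notin\overline P$, the points $z<y$ close to $y$ lie in $R_r\setminus P\subset V$. Thus each of the conditions $y\in M$ and $y\in I$ is equivalent to $y\in\overline P\setminus P$. By (2.2) this proves (2.3).

For $q=1$ put $s=\sup f_1$, so that $S=\{s\}\cap R$. Conditions (a) and (c) are then incompatible. Hence $M=I=\emptyset$, and (2.3) holds exactly when (E1) fails. Without (c), the set $D^*$ consists of the positive constants, so $V=\{y\in R\mid y\geq s\}$ and $M=I=S$. □

## 3. THE EXCEPTIONAL PROGRAMS

Theorem 6.3 of [1] asserts (2.3) with condition (c) and with no exceptions. We show that this assertion is false in every case that Theorem 2.3 leaves out.

**Example.** Let $D=R$, $q=2$, $f_1=f_2=0$ and $r=(-1,-1)$. By (a) and (c), both components of any $h\in D^*$ are nonconstant, so $\Phi(h)=(0,0)$. Hence $U=-R^2_+$ and $V=R^2_+$. The point $(0,-\tfrac12)$ lies in $S\cap R_r$ but in neither $M$ nor $I$.

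**Theorem 3.1.** (Exact Range of Validity.)
Let each $f_k$ be lower semicontinuous and $r_k$-quasiconcave on $D$, and let $D^*$ be defined by (a), (b), (c). Then (2.3) holds if and only if the program is not exceptional.

*Proof.* By Theorem 2.3 and the last paragraph of its proof, it remains to show that (2.3) fails under (E2). Choose $y_j>\max(r_j,\sup f_j)$ and put $y_k=\inf f_k$ for $k\neq j$. Then $y\in R_r$, and $y\notin S$ because $y\notin\overline U$.

If $z>y$, then $A_j(z)=\emptyset$ and $A_k(z)\neq R^n$ for $k\neq j$, so $z\in V$ by Lemma 2.2. Hence $y\in\overline V$.

If $z<y$, then $A_k(z)=R^n$ for all $k\neq j$. Suppose $\Phi(h)\leq z$ with $h\in D^*$. By (2.1), the functions $h_k$, $k\neq j$, are nonpositive on $R^n$ and therefore constant. By (a), $h_j$ is constant too, contrary to (c). Hence $z\notin V$.

It follows that $y\in (I\cap R_r)\setminus S$. □

**Remark.** The gap in [1] lies in its Theorem 6.1, which is applied to level sets that may be empty. That theorem fails for $A_1=\emptyset$, $A_2=R^n$.

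## 4. APPLICATION TO QUADRATIC FRACTIONAL PROGRAMS

Let $f_k=N_k/Q_k$, where $N_k$ is a concave and $Q_k$ a convex polynomial of degree at most two, with $Q_k>0$ on $D$. Put $r_k=-\infty$ if $Q_k$ is affine and $r_k=0$ otherwise. We obtain the exact form of [1, Theorem 9.1].

**Corollary.** For these objectives and the dual defined by (a), (b), (c), the equalities (2.3) hold if and only if the program is not exceptional. In particular they hold whenever $q\geq2$ and $D\neq R^n$.

*Proof.* Each $f_k$ is continuous on $D$, and $f_k(x)\geq\alpha$ is equivalent to $N_k(x)-\alpha Q_k(x)\geq0$. The function $N_k-\alpha Q_k$ is concave for real $\alpha\geq r_k$, so Theorem 3.1 applies. □
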